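# The Capacity of Collaborative Discrete-Continuous Prompts

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Collaborative black-box prompt learning searches over prompts $\mathbf{A}\mathbf{z}+\mathbf{e}(T)$, where $T$ is a string of $n$ tokens and $\mathbf{z}\in\mathbb{R}^d$ is continuous. We ask how many labels such a prompt can fit, and how much of this capacity comes from optimizing its two parts together. We answer both questions in two opposite regimes, for a linear black box with Gaussian features. With few tokens, each token adds asymptotically $2w^2$ labels to the $2d$ fitted by $\mathbf{z}$, where $w$ is the Gaussian width of the vocabulary. This can exceed the number of bits in the token. Choosing the tokens first loses exactly a factor of $\pi$ of this gain. For symmetric vocabularies, one round of alternation with a random token policy attains all of it. With few continuous dimensions and a large orthonormal vocabulary, each dimension adds $\frac12\log_2(H/d)+O(1)$ labels, where $H$ is the number of bits in $T$. Under either sequential order it adds only $O(1)$.

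## 1 INTRODUCTION

When a language model is available only through forward passes, it is adapted by changing its prompt. Black-Box Tuning (Sun et al., 2022) moves a prompt embedding within a random subspace, and discrete prompt learning (Diao et al., 2022) trains a distribution over tokens. Zhang et al. (2025) combine the two in ZO-PoG, which alternates policy gradient steps on $T$ with zeroth-order steps on $\mathbf{z}$. In their ablations, alternation outperforms both a random initial prompt and a single pass over each part.

However, their analysis concerns stationary points, so it does not measure what the combination gains. Parameter counting suggests that the gain is small. A perceptron with $d$ real weights fits about $2d$ random labels, and $n$ tokens from a vocabulary of size $V$ fit at most about $H=n\log_2V$. One might expect the combined prompt to fit at most $2d+H$.

This leads to our question: **is a collaborative prompt worth more than the sum of its parts, and does it matter how the parts are optimized?** The answer to both is yes. Our contributions are as follows.

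- For every vocabulary, we determine what a token adds to a large continuous prompt, under both joint and sequential optimization (Theorem 1).
- We prove that one idealized round of ZO-PoG attains the joint capacity for symmetric vocabularies (Theorem 2). Alternation with a deterministic prompt can instead stall immediately (Theorem 4).
- We determine what a continuous dimension adds to a large discrete prompt. Here the advantage of collaboration is unbounded (Theorem 3).

Table 1: Number of labels fitted. The precise conditions are in Section 4.

| Protocol | Few tokens | Few dimensions |
|---|---|---|
| Continuous first | $\le 2d+o(nw^2)$ | $\le H+O(d)$ |
| Tokens first | $2d+(\frac2\pi+o(1))nw^2$ | $\le H+O(d)$ |
| Joint | $2d+(2+o(1))nw^2$ | $H+\frac d2\log_2\frac Hd+O(d)$ |

## 2 RELATED WORK

**Perceptron Capacity.** Cover (1965) proved that real weights store two labels each. For $\pm1$ weights, Gardner & Derrida (1988) obtained the replica-symmetric value $4/\pi$, which exceeds the counting bound of one label per weight. Krauth & Mézard (1989) predicted $0.833$. This was proved subject to numerical conditions by Ding & Sun (2019) and Huang (2024), and Shmalo (2026) reports a verification of those conditions. Stojnic (2013) bounded discrete capacities by Gaussian comparison, and our upper bound in Theorem 1(a) uses the same method. Zhong et al. (2022) treat several weight populations by the replica method. We know of no earlier matching bounds for mixed discrete and continuous weights, or of a capacity separation between joint and sequential training.

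**Random Subspaces and Cones.** Gordon (1988) and Amelunxen et al. (2014) describe when a random subspace meets a cone. Larsen et al. (2022) apply this to training from an offset chosen independently of the subspace, whereas collaboration lets the offset depend on the subspace. Expected solid angles of random cones go back to Cover & Efron (1967). We need the typical angle, which is much smaller. The use of Gordon's inequality to identify empirical distributions follows work such as Miolane & Montanari (2021).

**Stochastic Discrete Weights.** Baldassi et al. (2018) argued that training a distribution over binary weights helps to find good weights. Theorems 2 and 4 establish a benefit of this kind for prompts.

## 3 METHODOLOGY

We formulate the fitting problem in Section 3.1, define the protocols in Section 3.2, and describe one round of alternation in Section 3.3.

**Notations.** We write $|\cdot|$ for the Euclidean norm and $x_\pm=\max(\pm x,0)$. Positive parts, negative parts and inequalities of vectors are coordinatewise. The letter $g$ denotes a standard Gaussian scalar or vector, $\gamma$ its law, and $\varphi,\Phi$ the normal density and distribution function. The Gaussian width of a set is $w(X)=\mathbb{E}\sup_{x\in X}\langle g,x\rangle$. Positive constants $c,C$ may change between lines, and "w.h.p." means with probability tending to one.

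### 3.1 Problem Formulation

The vocabulary $\mathcal V$ has $V$ tokens with distinct unit embeddings $\mathbf e(t)\in\mathbb R^m$. Set

$$w=\mathbb E\max_{t\in\mathcal V}\langle g,\mathbf e(t)\rangle,\qquad W=\sqrt n\,w .$$

For $T=(t_1,\dots,t_n)$, let $\mathbf e(T)\in\mathbb R^D$ be the concatenated embedding, where $D=nm$. There are $M$ examples with binary labels. We take their signed margins to be linear in the prompt:

$$y(T,\mathbf z)=\frac{\mathbf J(\mathbf A\mathbf z+\mathbf e(T))}{\sqrt n}=\mathbf B\mathbf z+b(T),\qquad b_j(T)=\sum_{i=1}^n x_{ij}(t_i).$$

Here $\mathbf J\in\mathbb R^{M\times D}$ and $\mathbf B=\mathbf{JA}/\sqrt n$. The *token response* $x_{ij}(t)$ is the contribution of token $t$ at position $i$ to example $j$. A prompt *fits* the labels if $y(T,\mathbf z)\ge0$.

### 3.2 Sequential and Joint Optimization

- **Joint** optimization succeeds if some pair $(T,\mathbf z)$ fits.
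- A **tokens-first** rule chooses $T$ from the token responses alone. It succeeds if some $\mathbf z$ then fits.
- A **continuous-first** rule chooses $\mathbf z$ from $\mathbf B$ alone. It succeeds if some $T$ then fits.

Rules may use unlimited computation and independent randomness. Since a rule can simulate extra examples, each optimal success probability is nonincreasing in $M$.

### 3.3 One Round of Alternating Optimization

Let $\mathcal L(T,\mathbf z)=\sum_j\ell(y_j(T,\mathbf z))$, where $\ell(y)=\ln(1+e^{-y})$ is the cross-entropy loss.

---
**Algorithm 1** One Round with Exact Oracles

1. Let $\mathbf z_1$ minimize $\mathbb E_T\mathcal L(T,\mathbf z)$, with $T$ uniform on $\mathcal V^n$.
2. At each position $i$, let $\hat t_i$ minimize $S_i(t)=\mathbb E_T[\mathcal L(T,\mathbf z_1)\mid t_i=t]$.
3. Solve the linear feasibility problem $\mathbf B\mathbf z+b(\hat T)\ge0$.

---

Step 2 amounts to one exact policy gradient step followed by greedy decoding. Indeed, at the uniform Gumbel-Softmax policy, permutation symmetry makes the gradient at position $i$ a positive multiple of $S_i$ minus its average over tokens.

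## 4 CAPACITY ANALYSIS

We state the assumptions and results here, and give all proofs in Appendix A. The first two assumptions hold throughout.

**Assumption 1** (Gaussian Features). *The entries of $\mathbf J$ are independent standard Gaussians.*

**Assumption 2** (Separate Directions). *$\mathbf A^\top\mathbf A=n\mathbf I_d$, and the range of $\mathbf A$ is orthogonal to every token embedding at every position.*

**Remark 1.** The normalization is harmless because $\mathbf z$ is unconstrained. Orthogonality can be arranged when $D\ge d+nV$, and a random subspace approaches it as $m\to\infty$. Under these assumptions, $\mathbf B$ and each $b(T)$ are standard Gaussian, and $\mathbf B$ is independent of the token responses.

**Assumption 3** (Few Tokens). *As $d\to\infty$, we have $\sqrt d\ll nw^2$ and $n\ln V\ll d$. For a fixed $a>0$,*

$$M=2d+(a+o(1))\,nw^2 .$$

Write $k=M/2-d\sim aW^2/2$. Since $w^2\le2\ln V$, Assumption 3 gives $\sqrt d\ll k\ll d$. Let

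$$Q=\{\lambda\in\mathbb R^M:\lambda\ge0,\ \mathbf B^\top\lambda=0\},$$

and let $Q_1$ be its set of unit vectors. By Farkas' lemma, $\mathbf B\mathbf z+b\ge0$ is solvable exactly when $\langle\lambda,b\rangle\ge0$ for all $\lambda\in Q_1$. The key fact is that these obstructions all point in nearly the same direction.

**Proposition 1.** *Under Assumption 3, the following hold w.h.p.*

1. *No nonzero $\mathbf z$ has $\mathbf B\mathbf z\ge0$, and $Q_1\neq\emptyset$.*
2. *For each fixed Lipschitz $f$, uniformly over $\lambda\in Q_1$, $\frac1M\sum_jf(\sqrt{M/2}\,\lambda_j)=\mathbb Ef(g_+)+o(1)$. In particular, $\langle\mathbf 1,\lambda\rangle=(1+o(1))\sqrt{M/\pi}$.*
3. *The diameter of $Q_1$ is $o(1)$.*
4. *For $g$ independent of $\mathbf B$, $\min_{\lambda\in Q_1}\langle\lambda,g\rangle\ge-(1+o(1))\sqrt k$.*

**Theorem 1.** *Under Assumption 3, the following hold w.h.p.*

*(a) Joint optimization succeeds if $a<2$ and fails if $a>2$.*

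*(b) Some tokens-first rule succeeds if $a<2/\pi$. Every tokens-first rule fails if $a>2/\pi$.*

*(c) For every $a>0$, every continuous-first rule fails, as does optimizing $\mathbf z$ with $T$ fixed in advance.*

**Remark 2.** For two antipodal tokens, $2w^2=4/\pi$. Thus the Gardner–Derrida value, which is impossible for binary weights alone, is correct for binary weights added to many real ones. For $100$ orthonormal tokens, each token carries $6.64$ bits and adds about $12.6$ labels. There is no contradiction, because changing $T$ also changes $\mathbf z$.

**Remark 3.** The factor $\pi$ has a geometric meaning. Joint optimization aims the tokens along the common direction of $Q_1$. Without knowing $\mathbf B$, the best aim is $\mathbf 1$, whose squared cosine with that direction is $1/\pi$.

Call a vocabulary *symmetric* if the permutations preserving its Gram matrix act transitively on its tokens. Orthonormal and antipodal vocabularies are symmetric.

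**Theorem 2.** *For a fixed symmetric vocabulary, under Assumption 3 with $a<2$, Algorithm 1 fits all labels w.h.p.*

We now turn to the opposite regime. Given $\mathbf B$, a fixed string can be completed to a fitting prompt with probability

$$Z=\gamma\big(\mathbb R_+^M+\operatorname{range}\mathbf B\big).$$

**Proposition 2.** *There are absolute constants $L,C_0$ such that, if $d\to\infty$ and $M\ge Ld$, then w.h.p.*

$$\Big|\ln Z+M\ln2-\frac d2\ln\frac Md\Big|\le C_0d .$$

**Theorem 3.** *There are absolute constants $c,C$ with the following property. Suppose the vocabulary is orthonormal, $V\to\infty$, $\sqrt H\ll d\le cH$, and $n\ln\ln V\le d$. Put*

$$M_*=H+\frac d2\log_2\frac Hd .$$

*(a) Joint optimization succeeds w.h.p. if $M\le M_*-Cd$, and fails w.h.p. if $M\ge M_*+Cd$.*

*(b) Every tokens-first rule and every continuous-first rule fails w.h.p. if $M\ge H+Cd$.*

**Remark 4.** Counting the cells of a hyperplane arrangement gives $\mathbb EZ=2^{-M}\sum_{j\le d}\binom Mj$. A first-moment calculation would therefore predict twice the true logarithmic gain. The correct coefficient resembles the half-logarithm per parameter in universal coding (Rissanen, 1984).

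## 5 ABLATION ANALYSIS

**Effect of the Random Policy.** Algorithm 1 adapts $\mathbf z$ to a distribution over strings. The obvious alternative keeps one string and minimizes the loss exactly over each block in turn. This alternative never changes a token.

**Theorem 4.** *Suppose Assumption 3 holds, the vocabulary is orthonormal, and $n\ln(nV)\ll d$. Fix $T_0$, and let $\mathbf z_0$ minimize $\mathcal L(T_0,\cdot)$. Then w.h.p. $T_0$ is the unique minimizer of $\mathcal L(\cdot,\mathbf z_0)$ over $\mathcal V^n$.*

By Theorem 1(c), this procedure obtains none of the $2nw^2$ additional labels, to leading order.

## 6 CONCLUSION

In the Gaussian linear model, a discrete and a continuous prompt can together fit more labels than the sum of their separate capacities. Sequential optimization loses at least a factor of $\pi$ of the gain in one regime and an unbounded factor in the other. These results concern fitting random labels with exact oracles, and they do not bound test accuracy or query cost. The exact capacity when $H$ and $d$ are comparable remains open.

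# APPENDIX

## A PROOFS OF THE CAPACITY BOUNDS

### A.1 Auxiliary Lemmas

We repeatedly use Gaussian concentration: if $f$ is 1-Lipschitz, then $\operatorname{Var}f(g)\le1$ and $\mathbb P(f(g)-\mathbb Ef(g)\ge t)\le e^{-t^2/2}$.

**Lemma 1** (Gordon, 1988). *Let $X,Y$ be compact sets of unit vectors, $\mathbf G$ a standard Gaussian matrix, and $\psi$ a continuous function. Then*

$$\mathbb E\min_{x\in X}\Big[\max_{y\in Y}\langle y,\mathbf Gx\rangle+\psi(x)\Big]\ge w(Y)+\mathbb E\min_{x\in X}\big[\langle g,x\rangle+\psi(x)\big].$$

**Lemma 2** (Neeman, 2014). *Let $X_1,\dots,X_N$ be jointly Gaussian, each standard in $\mathbb R^M$, with $\operatorname{Cov}(X_i,X_j)=\rho_{ij}\mathbf I$ and all $\rho_{ij}\ge0$. For measurable sets $A_i$, the probability $\mathbb P(X_i\in A_i\text{ for all }i)$ does not decrease when the $A_i$ are replaced by half-spaces with a common normal and the same Gaussian measures.*

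For a fixed vector $b$, define $\Delta(b,s)=\mathbb E|(g+sb)_-|^2$.

**Lemma 3.** *Let $X$ be a compact set of unit vectors.*

*(i) If $K$ is a closed convex cone and $\mathbb E\operatorname{dist}(g,K)-w(X)\to\infty$, then w.h.p. $\mathbf GX$ misses $K$.*

*(ii) If $\sqrt d-w(X)\to\infty$, then w.h.p. $\ker\mathbf B^\top$ misses $X$.*

*(iii) For fixed $b$ and $s,t>0$, with probability at least $1-e^{-t^2/2}$, every $\lambda\in Q_1$ satisfies*

$$s\langle\lambda,b\rangle\ge\sqrt{d-1}-\sqrt{\Delta(b,s)}-t .$$

*Proof.* The minimum on the left of Lemma 1 is 1-Lipschitz in $\mathbf G$, so it suffices to bound its mean.

For (i), let $Y$ be the unit vectors of the polar cone. Then $\operatorname{dist}(g,K)$ is the positive part of $\max_Y\langle y,g\rangle$. This maximum has nonnegative mean and variance at most one, so $w(Y)\ge\mathbb E\operatorname{dist}(g,K)-1$. Hence $\min_X\max_Y\langle y,\mathbf Gx\rangle>0$ w.h.p.

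For (ii), take $Y=S^{d-1}$ and $\mathbf G=\mathbf B^\top$. For (iii), take the same $Y$ and $\mathbf G$, let $X$ be all nonnegative unit vectors, and put $\psi(\lambda)=s\langle\lambda,b\rangle$. Then use $\min_X\langle\lambda,g+sb\rangle\ge-|(g+sb)_-|$. □

**Lemma 4.** *Let $s\ne0$ be deterministic. Uniformly over any $e^{o(M)}$ standard Gaussian vectors $b$, possibly dependent,*

$$\Delta(b,s)=\frac M2-s\sqrt{\frac2\pi}\langle\mathbf 1,b\rangle+(1+o_P(1))\frac{s^2M}2 .$$

*Proof.* Let $q(x)=\mathbb E(g+x)_-^2-\frac12+\sqrt{2/\pi}\,x$. Then $q(0)=q'(0)=0$ and $0\le q''\le2$, so $q\ge0$ and $(q')^2\le4q$. Thus $b\mapsto|s|^{-1}(\sum_jq(sb_j))^{1/2}$ is 1-Lipschitz. Its second moment is $M/2$, because $\mathbb Eq(sg)=s^2/2$. Concentration and a union bound finish the proof. □

Call an $N\times d$ matrix $\mathbf G$ *regular* if

$$\|\mathbf G\|_{\rm op}\le2\sqrt N,\qquad|\mathbf G^\top\mathbf 1|\le2\sqrt{Nd},\qquad\|(\mathbf Gu)_-\|_1\ge N|u|/5\quad\text{for all }u .$$

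**Lemma 5.** *There is an absolute constant $L\ge1600$ such that a standard Gaussian matrix is regular w.h.p. when $d\to\infty$ and $N\ge Ld$.*

*Proof.* The first two bounds are standard. For a fixed unit $u$, we have $\|\mathbf Gu\|_1\ge0.7N$ with probability $1-e^{-cN}$. A $0.1$-net of size $21^d$, together with the operator norm bound, gives $\|\mathbf Gu\|_1\ge N/2$ for all unit $u$ when $L$ is large. Therefore $\|(\mathbf Gu)_-\|_1\ge N/4-\sqrt{Nd}\ge N/5$. □

### A.2 Proof of Proposition 1

*Part 1.* We have $\mathbb E\operatorname{dist}(g,\mathbb R_+^M)\ge\sqrt{d+k-1}$ and $k\gg\sqrt d$. Apply Lemma 3(i) with $X=S^{d-1}$. Gordan's theorem of the alternative then gives $Q\ne\{0\}$.

*Part 2.* Assume $f$ is 1-Lipschitz, so the displayed average is 1-Lipschitz in $\lambda$. Fix $\eta>0$, and let $X$ be the nonnegative unit vectors whose average differs from $\mathbb Ef(g_+)$ by at least $\eta$. By the law of large numbers, w.h.p. $g_+/|g_+|$ is at distance at least $\eta/2$ from $X$. On that event, every $\lambda\in X$ has

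$$\langle g,\lambda\rangle\le\langle g_+,\lambda\rangle\le(1-\eta^2/8)|g_+| .$$

Hence $w(X)\le(1-\eta^2/8+o(1))\sqrt d$, and Lemma 3(ii) applies. Taking $f(x)=x$ gives the formula for $\langle\mathbf 1,\lambda\rangle$.

*Part 3.* If $\lambda,\lambda'\in Q_1$, then $\lambda+\lambda'\in Q$. Apply the last formula to $\lambda$, to $\lambda'$ and to their normalized sum. This gives $|\lambda+\lambda'|=2+o(1)$, so $|\lambda-\lambda'|=o(1)$.

*Part 4.* Take $s=\sqrt{k/d}$. For a standard Gaussian $b$, Lemma 4 gives $\Delta(b,s)=d+(2+o_P(1))k$. Apply Lemma 3(iii) with $1\ll t\ll k/\sqrt d$. Its right side is $-(1+o_P(1))k/\sqrt d$, and dividing by $s$ gives the claim. □

In Sections A.3 and A.4, $\lambda^0\in Q_1$ is a fixed measurable function of $\mathbf B$.

### A.3 Proof of Theorem 1

*Part (a), success.* Let $T^*$ maximize $\langle\lambda^0,b(T)\rangle$. Given $\mathbf B$, this maximum has mean $W$ and variance at most one. The components of the vectors $b(T)$ orthogonal to $\lambda^0$ are independent of the components used to select $T^*$. Adding a fresh Gaussian component along $\lambda^0$, we can therefore write

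$$b(T^*)=g+(W+O_P(1))\lambda^0,$$

with $g$ independent of $\mathbf B$. Parts 3 and 4 of Proposition 1 give

$$\min_{\lambda\in Q_1}\langle\lambda,b(T^*)\rangle\ge\big(1-\sqrt{a/2}-o_P(1)\big)W. \tag{1}$$

For $a<2$ this is positive, and Farkas' lemma applies.

*Part (a), failure.* Let $X$ be the closure of the set of normalized prompts, and let $\xi=\max_T\langle g,\mathbf e(T)\rangle/\sqrt n$. By Assumption 2,

$$w(X)=\mathbb E\sqrt{\xi_+^2+\chi_d^2}\le\sqrt{d+W^2+1}.$$

For $a>2$, we have $\sqrt{d+k-1}-\sqrt{d+W^2+1}\to\infty$. By Lemma 3(i), $\mathbf JX$ misses $\mathbb R_+^M$ w.h.p.

*Part (b).* Put $\theta(b)=\langle\mathbf 1,b\rangle/(W\sqrt M)$. By concentration, both $\max_T\theta(b(T))$ and $\max_T|\theta(b(T))|$ equal $1+o_P(1)$. For each fixed real $\sigma$, Lemma 4 gives, uniformly over $b=b(T)$,

$$\Delta\Big(b,\frac{\sigma W}{\sqrt M}\Big)=d+W^2\Big(\frac a2-\sqrt{\frac2\pi}\,\theta(b)\sigma+\frac{\sigma^2}2+o_P(1)\Big). \tag{2}$$

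Suppose $a<2/\pi$. Choose $T$ to maximize $\theta(b(T))$, and take $\sigma=\sqrt{2/\pi}$. Then $\Delta\le d-cW^2$ w.h.p. Since $W^2\gg\sqrt d$, Lemma 3(iii) and Farkas' lemma give success.

Suppose $a>2/\pi$. By a diagonal argument, there are events of probability tending to one on which the following hold uniformly in $T$:

- the expansion (2) holds with error $o(1)$ at each rational $\sigma$;
- $|\theta(b(T))|\le1+o(1)$;
- $b(T)\notin\mathbb R_+^M$, since $V^n2^{-M}\to0$.

A tokens-first choice is independent of $\mathbf B$. It therefore suffices to prove failure for every deterministic sequence $b$ with these properties. Passing to a subsequence, assume $\theta(b)\to\theta_0\in[-1,1]$.

Consider the random convex functions

$$F(\sigma)=\frac{2\sqrt d}{W^2}\Big(\big|(g+\sigma Wb/\sqrt M)_-\big|-\sqrt d\Big).$$

By (2) and concentration, they converge in probability at each rational $\sigma$ to $a/2-\sqrt{2/\pi}\,\theta_0\sigma+\sigma^2/2$. Such convergence of convex functions is locally uniform in probability (Pollard, 1991). The limit is coercive, so $\inf F$ converges to its minimum, $a/2-\theta_0^2/\pi>0$.

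For the cone $K=\mathbb R_+^M+\mathbb Rb$, this shows that $\operatorname{dist}(g,K)-\sqrt d\to\infty$ in probability. By concentration, its mean also tends to infinity. Lemma 3(i) shows that w.h.p. no nonzero $\mathbf z$ has $\mathbf B\mathbf z\in K$. Since $\mathbf z=0$ does not fit either, the rule fails.

*Part (c).* For a fixed $T$, repeat the failure argument of (a) with $w(X)\le\sqrt{d+1}$.

For a continuous-first rule, condition on $\mathbf B$ and $\mathbf z$. The function $b\mapsto\sum_j\lambda^0_j((\mathbf B\mathbf z)_j+b_j)_-$ is 1-Lipschitz and vanishes whenever the prompt fits. Convexity gives $\mathbb E(x+g)_-\ge1/\sqrt{2\pi}-x/2$, and $\langle\lambda^0,\mathbf B\mathbf z\rangle=0$. Its mean is therefore at least $\langle\mathbf 1,\lambda^0\rangle/\sqrt{2\pi}\ge c\sqrt M$. Each $T$ thus fits with probability at most $e^{-cM}$, and $V^ne^{-cM}\to0$. □

### A.4 Proof of Theorem 2

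We show that $\hat T$ nearly agrees with $T^*$, and then that (1) survives a few token changes. Constants here may depend on the vocabulary.

*Step 1: the continuous step finds an obstruction.* By Proposition 1(1), the expected loss is coercive and strictly convex, so $\mathbf z_1$ exists and is unique. Define

$$\lambda_j=-\mathbb E_T\,\ell'(y_j(T,\mathbf z_1))>0 .$$

Stationarity gives $\lambda\in Q$. Hence $\hat\lambda=\lambda/|\lambda|$ satisfies $|\hat\lambda-\lambda^0|=o_P(1)$.

*Step 2: the token step nearly finds $T^*$.* The vectors $x_{ij}(\cdot)\in\mathbb R^V$ are independent, and their laws are invariant under the symmetry group of the vocabulary. Let $\mathcal F$ be generated by $\mathbf B$ and the orbits of these vectors. Given $\mathcal F$, the vectors are independent and uniform on their orbits. By transitivity, the conditional law of $x_{ij}(t)$ does not depend on $t$.

The average of one example's loss under the uniform policy depends only on $\mathbf B$, $\mathbf z$ and the orbits. Thus $\mathbf z_1$ and $\lambda$ are $\mathcal F$-measurable, as are the functions

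$$h_{ij}(x)=\mathbb E_T\,\ell\big(y_j(T,\mathbf z_1)-x_{ij}(t_i)+x\big).$$

Also $S_i(t)=\sum_jh_{ij}(x_{ij}(t))$.

Put $\omega_{ij}=\max_t|x_{ij}(t)|$ and $\omega=\max_{i,j}\omega_{ij}$. Since $M=o(n^2)$, Gaussian tails and Bernstein's inequality give

$$\omega^2=O_P(\ln n/n),\qquad\max_j\sum_i\omega_{ij}^2=O_P(1).$$

The function $\ln(-\ell')$ is 1-Lipschitz. Hence $|h_{ij}'(x)+\lambda_j|\le(e^{2\omega}-1)\lambda_j$ for $|x|\le\omega$. It follows that

$$-\frac{\sqrt n}{|\lambda|}S_i(t)=\text{const}_i+\zeta_i(t)+\sum_jr_{ij}(x_{ij}(t)),\qquad\zeta_i(t)=\sqrt n\sum_j\lambda_j^0x_{ij}(t),$$

where the functions $r_{ij}$ are $\mathcal F$-measurable and

$$|r_{ij}(x_{ij}(t))|\le\sqrt n\big(\omega_{ij}|\hat\lambda_j-\lambda_j^0|+C\omega^2\hat\lambda_j\big).$$

Given $\mathcal F$, the remainder is a sum of independent terms, and its mean does not depend on $t$. Its conditional variance $v_i$ satisfies

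$$\frac1n\sum_iv_i\le2|\hat\lambda-\lambda^0|^2\max_j\sum_i\omega_{ij}^2+Cn\omega^4=o_P(1).$$

Fix $\eta>0$. By Chebyshev's inequality, only $o_P(n)$ positions have a centered remainder exceeding $\eta$ in absolute value at some token.

Given $\mathbf B$, the vectors $\zeta_i$ are independent copies of $(\langle g,\mathbf e(t)\rangle)_t$. Each has an almost surely unique maximizer, namely $t_i^*$. The limiting fraction of positions whose top two values are within $2\eta$ therefore tends to zero with $\eta$. Consequently $\hat T$ and $T^*$ differ at $o_P(n)$ positions.

*Step 3: a few changes preserve feasibility.* Suppose two fixed strings $T,T'$ differ at no more than $\varepsilon n$ positions. Then $b(T)-b(T')$ is a standard Gaussian vector times a scalar at most $2\sqrt\varepsilon$, and it is independent of $\mathbf B$.

The function $g\mapsto\max_{Q_1}\langle\lambda,g\rangle$ is 1-Lipschitz. By Proposition 1(4) and concentration, its mean given $\mathbf B$ is at most $(1+o_P(1))\sqrt k$. A union bound over at most $V^{2n}$ pairs shows that w.h.p. all such pairs satisfy

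$$\max_{\lambda\in Q_1}\langle\lambda,b(T)-b(T')\rangle\le2\sqrt\varepsilon\big(2\sqrt k+3\sqrt{n\ln V}\big)\le C\sqrt\varepsilon\,W .$$

For a small fixed $\varepsilon$, this is less than the margin in (1). Farkas' lemma therefore applies to $b(\hat T)$. □

### A.5 Proof of Proposition 2

By Lemma 5, we may assume $\mathbf B$ is regular. The second derivative of $\ln\Phi$ lies in $(-1,0)$ and is bounded away from zero on $(-\infty,0]$. Hence

$$-x^2/2\le\ln(2\Phi(x))-\sqrt{2/\pi}\,x\le-cx_-^2 .$$

Let $P(\mathbf z)=\mathbb P_g(\mathbf B\mathbf z+g\ge0)=\prod_j\Phi((\mathbf B\mathbf z)_j)$. Regularity and Cauchy–Schwarz give $|(\mathbf B\mathbf z)_-|^2\ge M|\mathbf z|^2/25$. Summing the last display over coordinates gives

$$e^{-2\sqrt{Md}|\mathbf z|-2M|\mathbf z|^2}\le2^MP(\mathbf z)\le e^{2\sqrt{Md}|\mathbf z|-cM|\mathbf z|^2}. \tag{3}$$

*Upper bound.* Since $\mathbf B$ is injective, a nonempty polyhedron $\{\mathbf z:\mathbf B\mathbf z+g\ge0\}$ has a vertex. Sum over the set $I$ of $d$ constraints defining the vertex, and substitute $g_I=-\mathbf B_I\mathbf z$:

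$$Z\le\int P(\mathbf z)\sum_{|I|=d}|\det\mathbf B_I|\prod_{j\in I}\frac\varphi\Phi\big((\mathbf B\mathbf z)_j\big)\,d\mathbf z .$$

Use $\varphi(x)/\Phi(x)\le1+|x|$ and Hadamard's inequality. Writing $\mathbf B_j$ for the rows, the inner sum is at most

$$\frac1{d!}\Big(\sum_j|\mathbf B_j|\big(1+|(\mathbf B\mathbf z)_j|\big)\Big)^d\le\frac{(2M\sqrt d)^d(1+2|\mathbf z|)^d}{d!}.$$

Since $(1+2|\mathbf z|)^d\le e^{2\sqrt{Md}|\mathbf z|}$, the bound (3) yields

$$Z\le2^{-M}\Big(\frac{2eM}{\sqrt d}\Big)^d\int e^{4\sqrt{Md}|\mathbf z|-cM|\mathbf z|^2}d\mathbf z\le2^{-M}e^{Cd}(M/d)^{d/2}.$$

*Lower bound.* Let $r=\sqrt{d/M}$, and let $\kappa_d$ be the volume of the unit ball in $\mathbb R^d$. Let $Y$ be the volume of $\{|\mathbf z|\le r:\mathbf B\mathbf z+g\ge0\}$. By (3), $\mathbb EY\ge\kappa_dr^d2^{-M}e^{-4d}$.

Take $\mathbf z$ and $\mathbf z+u$ in this ball, and write $x=\mathbf B\mathbf z$. Since $(\ln\Phi)'\ge c$ on $(-\infty,1]$, the probability that both points are feasible is

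$$\prod_j\Phi\big(x_j-((\mathbf Bu)_j)_-\big)\le P(\mathbf z)\exp\Big(-c\sum_{j:\,x_j\le1}((\mathbf Bu)_j)_-\Big).$$

At most $|x|^2\le4d$ indices have $x_j>1$. The sum is therefore at least $(M/5-4\sqrt{Md})|u|\ge M|u|/10$. Integrating gives $\mathbb EY^2\le\mathbb EY\cdot\kappa_d\,d!\,(C/M)^d$. Hence

$$Z\ge\mathbb P(Y>0)\ge\frac{(\mathbb EY)^2}{\mathbb EY^2}\ge2^{-M}e^{-Cd}(M/d)^{d/2}.\qquad\square$$

### A.6 Proof of Theorem 3

By monotonicity, take $M$ at the relevant threshold, up to rounding. Choose $C$ large and then $c$ small, so that $H/2\le M\le2H$ and $M\ge Ld$. Then $|\ln(M/d)-\ln(H/d)|\le\ln2$.

*Part (a).* Given $\mathbf B$, the success probability is at most $V^nZ$. At $M=M_*+Cd$, Proposition 2 makes this at most $e^{-d}$ w.h.p.

At $M=M_*-Cd$, define $r>0$ by $\Phi(-r)=Z$, so that $r^2\le2\ln(1/Z)$. The standard estimate for the maximum of $V$ independent Gaussians is $w^2\ge2\ln V-O(\ln\ln V)$. Hence $W^2\ge2n\ln V-O(d)$. For large $C$, Proposition 2 now gives $W^2-r^2\ge d$ w.h.p. Thus $W-r\ge d/(2W)\to\infty$.

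The correlations $\langle\mathbf e(T),\mathbf e(T')\rangle/n$ are nonnegative. Apply Lemma 2 to the complement of $\mathbb R_+^M+\operatorname{range}\mathbf B$. The failure probability given $\mathbf B$ is at most

$$\mathbb P\Big(\max_T\langle g,\mathbf e(T)\rangle/\sqrt n\le r\Big)\le e^{-(W-r)^2/2}\to0 .$$

*Part (b), continuous first.* For regular $\mathbf B$, (3) gives $\sup_{\mathbf z}P(\mathbf z)\le2^{-M}e^{O(d)}$. A union bound over the $2^H$ strings proves failure.

*Part (b), tokens first.* Let $N=\lceil Ld\rceil$. Let $\tau(b)$ be the $N$-th smallest of the numbers $|b_j|$, and define

$$\mathcal A=\{b:\|b_-\|_1\le10N\tau(b)\}.$$

We first show that a fixed $b\notin\mathcal A$ fails w.h.p., uniformly in $b$. Let $I$ index the $N$ smallest $|b_j|$. Choose another set $I'$ of $N$ indices that either consists of negative coordinates of $b$ or contains all of them. W.h.p. both $\mathbf B_I$ and $\mathbf B_{I'}$ are regular.

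Suppose $\mathbf B\mathbf z+b\ge0$. The rows in $I$ give $N|\mathbf z|/5\le N\tau$, so $|\mathbf z|\le5\tau$. If $I'$ consisted of negative coordinates, then $\mathbf B_{I'}\mathbf z>0$, contradicting regularity. So $I'$ contains every negative coordinate, and

$$\|b_-\|_1\le\|\mathbf B_{I'}\mathbf z\|_1\le2N|\mathbf z|\le10N\tau .$$

This contradicts $b\notin\mathcal A$.

It remains to bound $\gamma(\mathcal A)$. Markov's inequality and averaging over the independent signs give

$$\gamma(\mathcal A)\le e^{10N}\,\mathbb Ee^{-\|g_-\|_1/\tau}=e^{10N}2^{-M}\,\mathbb E\prod_j\big(1+e^{-|g_j|/\tau}\big).$$

Let $f$ and $F$ be the density and distribution function of $|g_1|$, and put $u=F(\tau)$. Since $f$ is decreasing, $\int_\tau^\infty e^{-x/\tau}f(x)\,dx\le u/e$. The variable $u$ is the $N$-th order statistic of $M$ uniform variables. Conditioning on it gives

$$\mathbb E\prod_j\big(1+e^{-|g_j|/\tau}\big)\le2^N\int_0^1N\binom MNu^{N-1}\Big(1-u+\frac ue\Big)^{M-N}du\le\Big(\frac2{1-1/e}\Big)^N,$$

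where the last step substitutes $v=(1-1/e)u$. Every tokens-first rule therefore succeeds with probability at most $2^{H-M}e^{O(d)}+o(1)$. For large $C$, this tends to zero. □

### A.7 Proof of Theorem 4

Condition on $\mathbf B$ and $b^0=b(T_0)$. Let $y=y(T_0,\mathbf z_0)$ and $\lambda_j=-\ell'(y_j)\in(0,1)$. As in Section A.4, $\mathbf z_0$ exists w.h.p. and $\lambda\in Q$. Put $\nu=|\lambda|/\sqrt{M/2}\le\sqrt2$.

Proposition 1(4) gives $-\langle\lambda,b^0\rangle\le o(\nu M)$. Apply Proposition 1(2) to a bump function supported on $[1/10,1/2]$. This gives a set $I$ of at least $cM$ indices with $\nu/10\le\lambda_j\le\nu/2$. On $I$, we have $\ell''(y_j)=\lambda_j(1-\lambda_j)\ge c\nu$. Convexity and $|\ell'''|\le\ell''$ then give, for every $u\in\mathbb R^M$,

$$\sum_j\big[\ell(y_j+u_j)-\ell(y_j)\big]\ge-\langle\lambda,u\rangle+c\nu\sum_{j\in I}\min(u_j^2,1). \tag{4}$$

Suppose $T$ differs from $T_0$ at $h\ge1$ positions, and put $\varepsilon=h/n$. By orthonormality,

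$$u=b(T)-b^0=-\varepsilon b^0+\sigma g,\qquad\sigma^2=2\varepsilon-\varepsilon^2\in[\varepsilon,2\varepsilon],$$

with $g$ independent of $(\mathbf B,b^0)$.

The events $|u_j|\ge\sigma/2$ are independent, and each has probability at least $0.6$. Outside an event of probability $e^{-cM}$, the last term of (4) is therefore at least $c\nu\varepsilon M$. In that case, $\mathcal L(T,\mathbf z_0)\le\mathcal L(T_0,\mathbf z_0)$ requires $\langle\lambda,g\rangle/|\lambda|\ge c\sqrt{\varepsilon M}$.

Thus $T$ does at least as well as $T_0$ with probability at most $2e^{-chM/n}$. There are at most $(nV)^h$ such strings. Since $M/n\gg\ln(nV)$, we have $\sum_{h\ge1}2(nV)^he^{-chM/n}\to0$. □
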